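\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Typical eigenvectors under a smooth random perturbation:\\
random waves and Rosenzweig--Porter universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the eigenvectors of $H_0+V$, where $H_0$ is arbitrary and the random
matrix $V$ has a density whose logarithm has Hessian at least $-\epsilon^{-2}$.
The entries of $V$ need not be Gaussian or independent, and no invariance is
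assumed. Let $\delta$ be the mean level spacing and suppose that
$\epsilon\gg\delta$. We prove that the eigenbasis is close, in mean square over
the spectrum, to a basis which is Haar distributed inside energy windows of any
width much smaller than $\epsilon^2/\delta$. A typical eigenvector therefore has
Porter--Thomas statistics around its coarse-grained envelope. For the
Rosenzweig--Porter model with a bounded level density, and with $\epsilon^2$ and
the mean square entry of $V$ both of order $N^{-\gamma}$, $1<\gamma<2$, we obtain
the fractal dimensions $D_q=2-\gamma$ for all $q>1/2$. If the level density is
Lipschitz with a finite mean and $V$ satisfies a mean-field condition, we also
obtain the Breit--Wigner envelope and the exact prefactors of the moments, which
Truong and Ossipov found for a GUE perturbation. The limit theorems concern an
eigenvector with a uniformly chosen index.
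\end{abstract}

\section{Introduction}

How does a perturbation $V$ mix the eigenstates of a Hamiltonian $H_0$ when its
matrix elements exceed the level spacing, so that the perturbation series for
\begin{equation}
H=H_0+V
\end{equation}
is of no use? Truong and Ossipov \cite{TO} answered this question by
supersymmetry when $V$ is an $N\times N$ matrix from the Gaussian Unitary
Ensemble (GUE). For $H_0=\mathrm{diag}(d_n)$ and $\E|V_{ab}|^2=1/N$ they found
that an eigenvector at energy $E$ satisfies
\begin{equation}\label{TO1}
\E|\psi(n)|^{2q}=q!\,\big(N|d_n-\omega(E)|^2\big)^{-q},
\end{equation}
where the complex number $\omega(E)$ is determined self-consistently. The
components thus have Gaussian (Porter--Thomas) statistics and a Lorentzian
(Breit--Wigner) envelope. In the Rosenzweig--Porter model \cite{RP}, with
standard Gaussian $d_n$ and $\E|V_{ab}|^2=N^{-\gamma}$, $1<\gamma<2$, they
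obtained for $I_q(\psi)=\sum_n|\psi(n)|^{2q}$ at $E=0$
\begin{equation}\label{TO2}
\E I_q\approx \frac{q(2q-3)!!}{\pi^{q-1}}\,N^{(\gamma-2)(q-1)},
\end{equation}
which gives the fractal dimensions $D_q=2-\gamma$ predicted in \cite{KKCA}.

In these results the GUE stands for a generic perturbation. Our aim is to prove
that the picture holds for a class of perturbations defined by one inequality.
Let $H_0$ and $V$ be real symmetric ($\beta=1$) or complex Hermitian
($\beta=2$), and put $\|X\|_2^2=\Tr X^*X$. We call $V$ \emph{$\epsilon$-smooth}
if it has a positive $C^2$ density $p$ on the space of such matrices and
\begin{equation}\label{smooth}
X\longmapsto \log p(X)+\frac{\|X\|_2^2}{2\epsilon^2}\quad\text{is convex.}
\end{equation}
The GUE with $\E|V_{ab}|^2=\epsilon^2$ is $\epsilon$-smooth, as is every Gaussian
matrix with covariance at least $\epsilon^2$. So is a matrix whose real
coordinates are independent with densities $e^{-u}$, $u''\le\epsilon^{-2}$, and
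so is the invariant ensemble $e^{-N\Tr u(X)}$ if $Nu''\le\epsilon^{-2}$. Any
random matrix, however structured, becomes $\epsilon$-smooth when independent
Gaussian noise with covariance $\epsilon^2$ is added to it.

In the first part of the paper $H_0$ is an arbitrary deterministic matrix. Let
$\delta$ be the expected width of the spectrum of $H$ divided by $N$. Define the
Thouless energy and the number of levels within it by
\begin{equation}\label{scales}
E_T=\epsilon^2/\delta,\qquad g=E_T/\delta .
\end{equation}
Cut the energy axis into windows of width $\eta$. We show that the eigenbasis of
$H$ is within mean square distance $C\eta/E_T$ per vector of a basis which is
Haar distributed in each window, independently for different windows
(Theorem~\ref{T1}). This is a form of Berry's random wave hypothesis
\cite{Berry}, and of the local rotational invariance used in the theory of
eigenstate thermalisation \cite{Deutsch,FK}. For a typical eigenvector and
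$q\ge1$ we then prove that $I_q=O(g^{1-q})$. When $g\to\infty$ we also prove that
$I_q$ has the Porter--Thomas form implied by \eqref{TO1}, up to $o(g^{1-q})$,
with the Lorentzian replaced by the coarse-grained envelope
(Theorems~\ref{T2} and~\ref{T3}).

In the second part the levels $d_n$ are independent random variables with a
bounded density, and we compute the envelope. In the Rosenzweig--Porter scaling
this gives $D_q=2-\gamma$, $q>1/2$, for every smooth perturbation whose mean
square entry is of order $\epsilon^2$. If the density is Lipschitz with a finite
mean and $V$ satisfies the mean-field condition \eqref{MF}, it also gives the
prefactor in \eqref{TO2}, which depends on $V$ only through the norms of its
rows (Theorem~\ref{T6}). The same model shows that neither of the conditions
$\eta\ll E_T$ and $\epsilon\gg\delta$ can be relaxed by a diverging factor.

Earlier rigorous work on the distribution of the eigenvectors of $H_0+V$ mostly
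concerns Gaussian or independent entries. Von Soosten and Warzel \cite{vSW}
proved non-ergodic delocalisation in the Gaussian Rosenzweig--Porter model.
Benigni \cite{Ben} used the eigenvector moment flow of Bourgade and Yau \cite{BY}
to prove that finitely many components are Gaussian, with the Lorentzian
variance, for a Wigner matrix $V$ and a regular $H_0$; see also \cite{MY}.
Cipolloni, Erd\H{o}s and Henheik \cite{CEH} allowed an arbitrary $H_0$ and
proved profile bounds and eigenstate thermalisation, again for Wigner $V$.
Fyodorov, Shcherbina and Shcherbina \cite{FSS} proved the asymptotics of $I_q$
predicted in \cite{TO,BS}, together with extreme value laws, from an exact
formula for the GUE. Delocalisation bounds are also known for matrices with
decaying correlations \cite{EKS} and for free sums \cite{BES}. These works treat
a prescribed index or energy, and in that respect they are sharper than ours,
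since we average over the index. On the other hand, our first part uses no
independence, invariance or local law, describes all $N$ eigenvectors at once,
and loses no power or logarithm of $N$ in the scales \eqref{scales}.

Throughout, $\lambda_1\le\dots\le\lambda_N$ and $\psi_1,\dots,\psi_N$ are the
eigenvalues and unit eigenvectors of $H$. \emph{The index $k$ is uniformly
distributed on $\{1,\dots,N\}$ and independent of everything else.} The symbols
$O_P$ and $o_P$ refer to boundedness and convergence in probability as
$N\to\infty$. The variable $Z$ is a standard real or complex Gaussian with
$\E|Z|^2=1$, and $c_q=\E|Z|^{2q}$. Thus $c_q=\Gamma(q+1)$ for $\beta=2$ and
$c_q=2^q\Gamma(q+\frac12)/\sqrt\pi$ for $\beta=1$.

\section{Smooth perturbations of a non-random $H_0$}\label{S2}

Let $H_0$ be deterministic and let $V$ be $\epsilon$-smooth. A shift changes
$\|X\|_2^2$ by an affine function, so $H$ is $\epsilon$-smooth as well. Denote by
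$\ell$ the convex function \eqref{smooth} formed with the density of $H$. Write
$H=U\Lambda U^*$, where the columns $\psi_j$ of $U$ are given independent uniform
phases (signs if $\beta=1$). We assume that $B=\E(\lambda_N-\lambda_1)$ is
finite, so that $\delta=B/N$. For $1\le r\le N/2$ we also use the trimmed width
\[
B_r=\frac1r\,\E\sum_{j\le r}(\lambda_{N+1-j}-\lambda_j),
\qquad B_1=B,\qquad B_r\le \frac{\E\Tr|H|}{r}.
\]
The windows are the intervals $J=[a\eta,(a+1)\eta)$, $a\in\mathbb Z$. The
spectral projection of $H$ onto $J$ is $P_J$, its rank is $m_J$, and $\cF$ is the
$\sigma$-algebra generated by the eigenvalues and all the $P_J$. In this section
$C$ denotes absolute constants.

\paragraph{The forces on the eigenvalues.}
Integrating over the Haar measure, put
\[
\Phi(\lambda)=\log\int e^{\ell(U\Lambda U^*)}\,dU,\qquad h_j=\partial_j\Phi .
\]
By Weyl's formula the ordered eigenvalues have a density
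\[
\varpi(\lambda)\propto\prod_{i<j}(\lambda_j-\lambda_i)^\beta\,
e^{\Phi(\lambda)-|\lambda|^2/2\epsilon^2},
\]
and given $\lambda$ the matrix $U$ has density
$f(U)=e^{\ell(U\Lambda U^*)-\Phi(\lambda)}$. The function $\Phi$ is symmetric,
and it is convex by H\"older's inequality. Comparing $\lambda$ with the point
obtained by exchanging two coordinates gives
$(h_j-h_i)(\lambda_j-\lambda_i)\ge0$. Hence $h_1\le\dots\le h_N$ almost surely.

Let $u\in\R^N$ have its first $r$ coordinates equal to $-1$, its last $r$ equal
to $1$, and the others zero. For $s>0$ the shift by $su$ preserves the order of
the eigenvalues and does not decrease any distance between them. Moreover
$\Phi(\lambda+su)\ge\Phi(\lambda)+s\,u\cdot h$. Integrating over ordered
$\lambda$, we obtain
\begin{equation}\label{shift}
1\ge\int\varpi(\lambda+su)\,d\lambda
\ge\E\exp\Big(s\,u\cdot h-\frac{s\,u\cdot\lambda+s^2r}{\epsilon^2}\Big).
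\end{equation}
Here $u\cdot h\ge0$ and $u\cdot\lambda$ is integrable. Using $e^x\ge1+x$,
dividing by $s$ and letting $s\to0$, we find
\begin{equation}\label{force}
\frac1r\,\E\sum_{j\le r}(h_{N+1-j}-h_j)\le\frac{B_r}{\epsilon^2}.
\end{equation}

\paragraph{Rotating two eigenvectors.}
Fix $\lambda$ and $i<j$. Let $X=e_ie_j^*-e_je_i^*$, or, if $\beta=2$,
$X=\ii(e_ie_j^*+e_je_i^*)$. Let $\partial_X$ denote the derivative along
$s\mapsto Ue^{sX}$. The curve $H(s)=Ue^{sX}\Lambda e^{-sX}U^*$ has
\[
H''(0)=-2(\lambda_j-\lambda_i)(\psi_j\psi_j^*-\psi_i\psi_i^*).
\]
Since $\ell$ is convex, $\partial_X^2\log f\ge\Tr\big(\nabla\ell(H)H''(0)\big)$.
Differentiation of $\Phi$ gives
$h_j=\int\ip{\psi_j}{\nabla\ell(H)\psi_j}f\,dU$. An integration by parts on the
group now yields
\begin{equation}\label{fisher}
\int(\partial_X\log f)^2f\,dU=-\int(\partial_X^2\log f)\,f\,dU
\le2(\lambda_j-\lambda_i)(h_j-h_i).
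\end{equation}
This is the central estimate. Its right-hand side is a product of increments of
two monotone sequences, whose total increments have means at most $B$ and
$B/\epsilon^2$. It is therefore small for most pairs of neighbouring levels.

\paragraph{From pairs to windows.}
We convert \eqref{fisher} into a distance by a local logarithmic Sobolev
inequality, as is done for eigenvalues in the local relaxation method
\cite{ESY11}. We need two known inequalities. Equip $SO(m)$ or $U(m)$, $m\ge2$,
with the Hilbert--Schmidt metric. For a positive $C^1$ probability density
$\varphi$ with respect to the Haar measure, let
$\mathcal I=\int|\nabla\log\varphi|^2\varphi$ be its Fisher information, and let
$W_2$ be its quadratic Wasserstein distance from the Haar measure. Then
\begin{equation}\label{LSI}
\int\varphi\log\varphi\le\frac Cm\,\mathcal I,\qquad
W_2^2\le\frac Cm\int\varphi\log\varphi .
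\end{equation}
The first is the logarithmic Sobolev inequality \cite[Ch.~5]{Meckes} (for
$SO(2)$, that of the circle). The second follows from it by the theorem of Otto
and Villani \cite{OV}. Both hold on $O(m)$ for laws invariant under sign changes
of the columns, because such a law gives mass $1/2$ to each component.

Given $\cF$, we can write $U=U_0O$. Here $U_0$ is $\cF$-measurable and $O$ is
block diagonal, with one orthogonal or unitary block $O_J$ for each non-empty
window. The conditional density of $O$ is proportional to $f(U_0O)$ and does not
depend on the phases of the columns. By \eqref{fisher}, its Fisher information
$\mathcal I_J$ in the variable $O_J$ satisfies
\begin{equation}\label{block}
\E[\mathcal I_J\mid\lambda]\le C\sum_{i<j:\ \lambda_i,\lambda_j\in J}
(\lambda_j-\lambda_i)(h_j-h_i).
\end{equation}
Go through the windows from left to right. Given $\cF$ and the preceding blocks,
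couple $O_J$ optimally to a Haar matrix $\tilde O_J$, using fresh randomness.
(If $m_J=1$, take $\tilde O_J=O_J$.) Each $\tilde O_J$ is Haar distributed given
all that precedes it, so the $\tilde O_J$ are independent given $\cF$.
Integrating out the later blocks does not increase the mean Fisher information,
by Jensen's inequality. Thus \eqref{LSI} and \eqref{block} give
\begin{equation}\label{cost}
\E\big[\|O_J-\tilde O_J\|_2^2\mid\lambda\big]
\le\frac{C\eta}{m_J^2}\sum_{i<j:\ \lambda_i,\lambda_j\in J}(h_j-h_i).
\end{equation}

Expand $m_J^{-2}\sum(h_j-h_i)$ in the non-negative increments $h_{a+1}-h_a$. The
coefficient of $h_{a+1}-h_a$ is at most $\min\{1,a/m_J,(N-a)/m_J\}$. This is at
most $\min\{r,a,N-a\}/r$ if $m_J\ge r$, and also if $r\le a\le N-r$. The windows
in which both alternatives fail for some $a$ contain at most $4(r-1)$
eigenvalues in total. For them we use the trivial bound
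$\|O_J-\tilde O_J\|_2^2\le4m_J$. Finally,
\[
\sum_a\min\{r,a,N-a\}(h_{a+1}-h_a)=\sum_{j\le r}(h_{N+1-j}-h_j).
\]
Summing \eqref{cost} and using \eqref{force}, we see that
$\tilde U=U_0\tilde O$ satisfies
$\E\|U-\tilde U\|_2^2\le C\eta B_r/\epsilon^2+16(r-1)$.

A short block can be treated in total variation. Let $\tau_j$ be the total
variation distance between the law of $(\Lambda,U)$ and the law obtained by
rotating $\psi_j,\dots,\psi_{j+m-1}$ with an independent Haar matrix. The bound
\eqref{block} holds for this block of indices as well. With the first inequality
in \eqref{LSI} and Pinsker's inequality it gives
\[
\tau_j\le C\,\E\sqrt{m(\lambda_{j+m-1}-\lambda_j)(h_{j+m-1}-h_j)} .
\]
Each increment belongs to at most $m$ blocks. The Cauchy--Schwarz inequality and
\eqref{force} with $r=1$ therefore give $\sum_j\tau_j\le Cm^{3/2}B/\epsilon$. We
have proved the following.

\begin{theorem}\label{T1}
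Let $H_0$ be deterministic, let $V$ be $\epsilon$-smooth, and let $B<\infty$.

{\rm(a)} For every $\eta>0$ the eigenbasis can be coupled to an orthonormal basis
$(\tilde\psi_j)$ with the following properties. Given $\cF$, the families
$(\tilde\psi_j)_{\lambda_j\in J}$ are independent Haar distributed bases of the
ranges of the $P_J$, and
\begin{equation}\label{wave}
\frac1N\sum_j\E\|\psi_j-\tilde\psi_j\|^2\le C\,\frac{\eta}{E_T}.
\end{equation}
More generally, for $1\le r\le N/2$ the right-hand side may be replaced by
$C\big(\eta B_r/(N\epsilon^2)+(r-1)/N\big)$.

{\rm(b)} For $2\le m\le N$ we have
$N^{-1}\sum_{j\le N-m+1}\tau_j\le C(m^3/g)^{1/2}$.
\end{theorem}

For the GUE with $H_0=0$ the energy $E_T$ is of the order of the whole bandwidth,
in agreement with exact Haar invariance. Part (b) applies to any fixed observable
or vector. For example, let $e$ be a deterministic unit vector and let
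$1\ll m\ll g^{1/3}$. Then, for all but $o(N)$ indices $j$, the ratio of
$|\ip{e}{\psi_j}|^2$ to its average over the $m$ levels of the block converges in
law to $|Z|^2$, and is asymptotically independent of the spectrum.

\paragraph{The weight of a window.}
To pass from \eqref{wave} to moments we must exclude rare large components. We
use the Schur complement formula, as in the delocalisation argument of
\cite{ESY09}, together with a comparison which avoids any loss of logarithms.

Fix a unit vector $e$. Let $M$ be the compression of $H$ to $e^\perp$, and let
$v$ be the component of $He$ in $e^\perp$. Condition on $M$, on $\ip{e}{He}$, and
on all but $m-1$ of the coordinates of $v$ in an eigenbasis of $M$. The choice of
these coordinates may depend on $M$. Write the remaining coordinates as
$\epsilon y/\sqrt2$, where $y\in\R^\nu$ and $\nu=\beta(m-1)$. By \eqref{smooth}
the conditional density $\varphi$ of $y$ satisfies
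\begin{equation}\label{mid}
\varphi(y+b)+\varphi(y-b)\ge2e^{-|b|^2/2}\varphi(y).
\end{equation}
Let $\mathcal B=\{|y|<\sqrt\nu/4\}$ and
$\mathcal A=\{\sqrt\nu/4\le|y|\le3\sqrt\nu\}$. We integrate \eqref{mid} over the
shell $\sqrt\nu/2\le|b|\le2\sqrt\nu$, whose standard Gaussian measure is bounded
below. With the usual bound on the volume of a ball, this gives
\begin{equation}\label{ball}
\sup_{\mathcal B}\varphi\le C(2\pi)^{-\nu/2}\int_{\mathcal A}\varphi,
\qquad \mathrm{vol}\,\mathcal B\le(2\pi)^{\nu/2}\,2^{-\nu}.
\end{equation}
The case $m=N$ shows that
\begin{equation}\label{row}
\Prob\big(\|v\|^2<(N-1)\epsilon^2/32\big)\le C2^{-N}.
\end{equation}
Since $\lambda_N-\lambda_1\ge\|v\|$, it follows that $E_T\le CB$ for large $N$.

Now let $q\ge1$ and $m\ge2q+2$. For a window $J$ let $z_J$ be its centre plus
$\ii\eta$, and put $w_J=\eta\im\ip{e}{(H-z_J)^{-1}e}$. Then
\begin{equation}\label{wJ}
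\ip{e}{P_Je}\le2w_J,\qquad\sum_Jw_J\le C .
\end{equation}
If $m_J\ge m$, then $M$ has at least $m-1$ eigenvalues in $J$, by interlacing.
Fix any $M$ with this property, and let $y$ describe the coordinates of $v$ along
$m-1$ of the corresponding eigenvectors. The Schur formula reads
$\ip{e}{(H-z_J)^{-1}e}=-1/\omega(y)$, where
\[
\omega(y)=z_J-\ip{e}{He}+\ip{v}{(M-z_J)^{-1}v}=\omega_0+\omega_1(y).
\]
Here $\omega_0$ does not depend on $y$, $\im\omega_0>0$, and
\[
\frac{\epsilon^2|y|^2}{4\eta}\le\im\omega_1(y)\le|\omega_1(y)|
\le\frac{\epsilon^2|y|^2}{2\eta}.
\]
Put $\alpha=\eta^2/(m\epsilon^2)$. Then
$w_J(y)\le\eta/\im\omega(y)\le C\alpha\nu/|y|^2$. In particular
$w_J^q\le(C\alpha)^{q-1}w_J$ outside $\mathcal B$.

For $y\in\mathcal B$ and $y'\in\mathcal A$ we have
\[
\frac{|\omega(y)-\omega(y')|^2}{\im\omega(y)\,\im\omega(y')}\le\frac{C\nu}{|y|^2}.
\]
The left-hand side is unchanged by $\omega\mapsto-1/\omega$, so it is at least
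$w_J(y)/w_J(y')-2$. Hence $w_J(y)\le C\nu|y|^{-2}\inf_{\mathcal A}w_J$ on
$\mathcal B$. The average of $(\nu/|y|^2)^q$ over $\mathcal B$ equals
$16^q\nu/(\nu-2q)\le C_q$. By \eqref{ball},
\[
\int_{\mathcal B}w_J^q\varphi
\le C_q\alpha^{q-1}\Big(\inf_{\mathcal A}w_J\Big)\int_{\mathcal A}\varphi
\le C_q\alpha^{q-1}\int w_J\varphi .
\]
We add the two contributions, remove the conditioning, and sum over $J$ using
\eqref{wJ}. The result does not involve $N$ or $H_0$.

\begin{theorem}\label{T2}
Let $H_0$ be deterministic and let $V$ be $\epsilon$-smooth. For every unit
vector $e$, every $\eta>0$ and $q\ge1$, and every integer $m\ge2q+2$,
\begin{equation}\label{weights}
\E\sum_{J:\ m_J\ge m}\ip{e}{P_Je}^q\le C_q\Big(\frac{\eta^2}{m\epsilon^2}\Big)^{q-1}.
\end{equation}
\end{theorem}

\paragraph{Porter--Thomas statistics.}
Fix any orthonormal basis $(e_n)$ and write $\psi(n)=\ip{e_n}{\psi}$. From now on
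$J$ is the window containing $\lambda_k$, and
\[
\bar\sigma_n^2=\ip{e_n}{P_Je_n}/m_J
\]
is the coarse-grained envelope. Let $F_n$ be $1$-Lipschitz functions on
$[0,\infty)$, which may depend on $\cF$ and $k$, and put
$\Psi(x)=\sum_nF_n(|x(n)|^2)$. Then
$|\Psi(x)-\Psi(x')|\le(\|x\|+\|x'\|)\|x-x'\|$.

Multiplying $\tilde\psi_k$ by a suitable conditionally independent radius
produces a vector $x$ which, given $\cF$ and $k$, is Gaussian with covariance
$P_J/m_J$. This changes $\Psi$ by at most $|\|x\|^2-1|$, whose conditional mean
is at most $Cm_J^{-1/2}$. By the Gaussian Poincar\'e inequality the conditional
variance of $\Psi(x)$ is at most $4/m_J$. Therefore
\begin{equation}\label{PT}
\E\Big|\sum_nF_n(|\psi_k(n)|^2)-\sum_n\E_ZF_n(\bar\sigma_n^2|Z|^2)\Big|
\le2\,\E\|\psi_k-\tilde\psi_k\|+C\,\E m_J^{-1/2}.
\end{equation}
The expected number of non-empty windows is at most $B/\eta+2$. Hence
\begin{equation}\label{thin}
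\E m_J^{-1}\le\frac\delta\eta+\frac2N,\qquad
\Prob(m_J<m)\le m\Big(\frac\delta\eta+\frac2N\Big).
\end{equation}

Next we average \eqref{weights} over $e=e_1,\dots,e_N$. This gives
\begin{equation}\label{UI}
\E\big[I_q(\psi_k);\,m_J\ge m\big]\le C_q\Big(\frac{\eta^2}{m\epsilon^2}\Big)^{q-1},
\qquad
\E\Big[\sum_n\bar\sigma_n^{2q};\,m_J\ge m\Big]
\le C_q\Big(\frac{\eta^2}{m^2\epsilon^2}\Big)^{q-1}.
\end{equation}
Let $L$ be a large constant. In the first bound take $m=\lceil2q+2\rceil$ and
$\eta=L\delta$. By \eqref{thin} we get $I_q(\psi_k)=O_P(g^{1-q})$. In the second
bound let $\delta\ll\eta\le E_T\le CB$ and take $m=\lceil\eta/(L\delta)\rceil$.
We get $\sum_n\bar\sigma_n^{2q}=O_P(g^{1-q})$.

Finally, apply \eqref{PT} to $F_n(w)=g^{-1}\min\{gw,K\}^q$, whose Lipschitz
constant is $qK^{q-1}$. The truncation changes $g^{q-1}I_q(\psi_k)$ by at most
$K^{-1}g^qI_{q+1}(\psi_k)=O_P(1/K)$, and the same holds for the Gaussian sum.
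Letting $N\to\infty$ and then $K\to\infty$, we arrive at the general form of
\eqref{TO1}.

\begin{theorem}\label{T3}
Under the assumptions of Theorem~\ref{T1}, the left-hand side of \eqref{PT} is at
most $C(\eta/E_T+\delta/\eta+1/N)^{1/2}$. For fixed $q\ge1$ we have
$I_q(\psi_k)=O_P(g^{1-q})$. If moreover $\delta\ll\eta\ll E_T$, then
\begin{equation}\label{Iq}
I_q(\psi_k)=c_q\sum_n\bar\sigma_n^{2q}+o_P(g^{1-q}).
\end{equation}
\end{theorem}

In the scaling of \eqref{TO1} we have $\epsilon^2\asymp1/N$ and $B\asymp1$, so
that $g\asymp N$. A typical eigenvector is then extended over a finite fraction
of any fixed basis. Moreover $\eta$ may tend to zero arbitrarily slowly, so
\eqref{Iq} expresses the moments of a single eigenvector through macroscopic
spectral projections.

Polynomial potentials satisfy \eqref{smooth} only on bounded sets, and this is
enough. Suppose that $\ell$ is $C^2$ and convex on $\{\|X\|<2R\}$, where
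$R>2\sqrt N\epsilon$. Restrict every expectation above to the event
$\|H\|\le R$. Then \eqref{fisher} is unchanged, and the shifts in \eqref{mid}
have operator norm less than $R$. Inequality \eqref{shift} holds for $r=1$ and
$s<R$. It gives
$\E[h_N-h_1;\|H\|\le R]\le1/R+3R/\epsilon^2\le4R/\epsilon^2$. Hence
\eqref{wave}, Theorem~\ref{T1}(b) and Theorems~\ref{T2} and~\ref{T3} hold on this
event, with $B$ replaced by $4R$. This covers the external source models
$e^{-N\Tr(u(H)-H_0H)}$ with any polynomial $u$, convex or not, for which $\|H\|$
is bounded in probability.

\section{The envelope for a random $H_0$}\label{S3}

We now take $H_0=\mathrm{diag}(d_n)$, where the $d_n$ are independent, have a
fixed bounded density $\rho$, and are independent of $V$. The results of
Section~\ref{S2} apply conditionally on $H_0$, and it remains to find the
envelope. For this we use only the randomness of $H_0$, so $V$ need not be smooth
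in this section. Fix $1<\gamma<2$ and from now on put
\[
t=N^{1-\gamma},\qquad g=Nt=N^{2-\gamma},\qquad t_n=(V^2)_{nn}.
\]
Constants may now depend on $\rho$, $\gamma$ and the constants in the assumptions
on $V$. Let $\mu_n$ be the spectral measure of $H$ at the coordinate vector
$e_n$.

\paragraph{The tails.}
Define $M$ and $v$ as before with $e=e_n$, and let
$\Sigma(x)=\ip{v}{(M-x)^{-1}v}$. The atoms of $\mu_n$ are the solutions of
$x+\Sigma(x)=H_{nn}$, and their masses are $1/(1+\Sigma'(x))$. We change
variables from $H_{nn}$ to $x$ and use Boole's identity, which states that the
set $\{|\Sigma|>u\}$ has Lebesgue measure $2\|v\|^2/u$. Both steps are standard
in localisation theory \cite{AW}. They give
\begin{equation}\label{boole}
\E\big[\mu_n\{x:|x-H_{nn}|>u\}\mid V\big]\le2\|\rho\|_\infty\,t_n/u .
\end{equation}

Let $\cN_L(x)=\{n:|H_{nn}-x|\le Lt\}$. Given $V$, the number of $H_{nn}$ in an
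interval of length $t$ is a sum of independent indicators, with some mean
$a\le\|\rho\|_\infty g$. By Chernoff's bound it exceeds $Cg$ with probability at
most $(ea/Cg)^{Cg}\le a2^{-g}$, if $C$ is large. Summing over a grid of such
intervals, we obtain an event $\Omega$ of probability at least $1-N2^{-g}$ on
which
\begin{equation}\label{count}
|\cN_L(x)|\le CLg\qquad\text{for all }x\in\R,\ L\ge1 .
\end{equation}
Suppose that $\E\Tr V^2=O(Nt)$. Averaging \eqref{boole} over $n$ shows that the
expected mass of $\psi_k$ outside $\cN_L(\lambda_k)$ is at most $C/L$. For
$q\le1$, H\"older's inequality then bounds the expected contribution of
$\cN_{2L}(\lambda_k)\setminus\cN_L(\lambda_k)$ to $I_q$ on $\Omega$ by
$CL^{-q}(Lg)^{1-q}$. For $q>1/2$ these bounds can be summed over dyadic shells.

\begin{proposition}\label{P4}
If $\rho$ is bounded and $\E\Tr V^2=O(Nt)$, then for $1/2<q\le1$ and $L\ge1$
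\begin{equation}\label{tail}
\E\Big[\sum_{n\notin\cN_L(\lambda_k)}|\psi_k(n)|^{2q};\,\Omega\Big]
\le C_q\,g^{1-q}L^{1-2q}.
\end{equation}
\end{proposition}

\paragraph{The line shape.}
Assume now that $\rho$ is Lipschitz. Then $S(z)=\int\rho(x)(x-z)^{-1}dx$ extends
to a bounded, $\frac12$-H\"older function on the closed upper half-plane, with
$\im S=\pi\rho$ on the real axis. Let $V$ be deterministic and satisfy the
\emph{mean-field condition}
\begin{equation}\label{MF}
\|V\|^2\le At,\qquad \max_{a,b}|V_{ab}|\le\kappa t,\qquad
\max_{a\ne b}|(V^2)_{ab}|\le\kappa t,\qquad\kappa=N^{-c},
\end{equation}
for some constants $A,c>0$. The last two bounds say that the first and second
order hopping amplitudes between two sites are small compared with the line width
$t$. Decreasing $c$, we may assume that $\kappa\ge t^{1/4}$.

Fix a site $n$, condition on $d_n$, and fix $z$ with $\im z=\theta t$. The large
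constant $\theta$ is chosen below. We compute the self-energy of $n$ by starting
from an averaged medium, as in multiple scattering theory \cite{Soven}, and
switching on the disorder one site at a time.

For $R=\mathrm{diag}(r_l)$ with each $r_l\in\{S(z),(d_l-z)^{-1}\}$, put
\[
G=(R^{-1}+V)^{-1},\qquad T=V-VGV=V(1+RV)^{-1}.
\]
For both values of $r_l$ we have $\im r_l^{-1}\le-\theta t$. Hence
$\im G\ge\theta t\,G^*G$ and $\im G\ge\theta t\,GG^*$, which gives
\begin{equation}\label{ward}
\|Te_a\|^2+\|T^*e_a\|^2\le Ct\big(1+|T_{aa}|/(\theta t)\big).
\end{equation}
Start with $R=S(z)\mathbf 1$. Then $T=V-S(z)V^2+O(t^{3/2})$ in norm, so that
$|T_{ab}|\le C\kappa t$ for $a\ne b$ and $|T_{aa}|\le Ct$. Visit the sites
$l\ne n$ in a uniformly random order, and at each visit replace $r_l$ by
$(d_l-z)^{-1}$. The effect of a visit is
\begin{equation}\label{update}
T_{ab}\longmapsto T_{ab}-\zeta\,T_{al}T_{lb},\qquad
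\zeta=\frac{\xi}{1+\xi T_{ll}},\qquad\xi=\frac1{d_l-z}-S(z).
\end{equation}
In particular the entries in row and column $l$ are multiplied by
$(1+\xi T_{ll})^{-1}$.

Put $Y_{ab}=T_{ab}/t$ for $a\ne b$. Let $Y_{aa}$ be the sum of the increments of
$T_{aa}/t$ caused so far by visits to sites other than $a$. For a large integer
$s$ define
\[
u_{ab}=(\kappa^2+|Y_{ab}|^2)^{1/2},\qquad\Xi=\sum_{a,b}u_{ab}^{2s},
\]
and stop the process as soon as $\Xi\ge1/N$. Before that time all
$|Y_{ab}|\le1$. Thus $|T_{aa}|\le Ct$ until $a$ is visited. Since
$|\xi|\le2/(\theta t)$, that visit multiplies $T_{aa}$ by $1+O(1/\theta)$. Hence
$|T_{aa}|\le Ct$ at all times before the stop, with $C$ independent of $s$ and of
large $\theta$. By \eqref{ward},
\begin{equation}\label{rows}
\sum_{l\ne a}\big(|Y_{al}|^2+|Y_{la}|^2\big)\le C/t .
\end{equation}

Given the past and the next site $l$, we have
\begin{equation}\label{zeta}
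|t\zeta|\le1,\qquad\E|t\zeta|^2\le Ct/\theta,\qquad|\E\zeta|\le C\sqrt t .
\end{equation}
The first two bounds follow from $|\zeta|\le2|\xi|$ and
$\E|\xi|^2\le\im S(z)/(\theta t)$. For the third, put $b_0=1-T_{ll}S(z)=1+O(t)$
and $z'=z-T_{ll}/b_0$, which lies in the upper half-plane. Then
$\zeta=b_0^{-2}(d_l-z')^{-1}-S(z)/b_0$, so that $\E\zeta=S(z')-S(z)+O(t)$.

For $l\ne a,b$ the increment of $Y_{ab}$ is $-t\zeta Y_{al}Y_{lb}$. By Taylor's
formula and \eqref{zeta}, the expected increment of $u_{ab}^{2s}$ is at most
\[
C_s\Big(t^{3/2}u_{ab}^{2s-1}|Y_{al}Y_{lb}|
+\frac t\theta\,u_{ab}^{2s-2}|Y_{al}Y_{lb}|^2
+\frac t\theta\,|Y_{al}Y_{lb}|^{2s}\Big).
\]
Sum this over $a$, $b$ and $l\ne a,b$. By \eqref{rows} and $u_{ab}\ge\kappa$, the
first term contributes at most $C_s\sqrt t\,\Xi/\kappa$. The other two terms are
at most $C_s(t/\theta)(u_{ab}^{2s}+u_{al}^{2s})|Y_{lb}|^2$, and by \eqref{rows}
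they contribute at most $C_s\Xi/\theta$. The factors $1+O(1/\theta)$ in row and
column $l$, summed over $l$, also contribute at most $C_s\Xi/\theta$. When $j$
sites remain, the next one is uniform among them. The expected increment of $\Xi$
is then at most
\[
C_s\big(t^{1/4}+1/\theta\big)\,\Xi/j .
\]

Choose $s$ with $2cs\ge7$, and then $\theta\ge2C_s$. For large $N$ the expected
increment is at most $\Xi/j$. Initially $\Xi\le C_sN^2\kappa^{2s}=O(N^{-5})$, and
$\prod_{j<N}(1+1/j)=N$. By the maximal inequality for supermartingales, the
process is stopped with probability $O(N^{-3})$.

If it is not stopped, then at the end $|Y_{nn}|\le N^{-1/2s}$, and so
$T_{nn}=-t_nS(z)+o(t)$. We finally replace $r_n=S(z)$ by $0$. By \eqref{update}
with $\xi=-S(z)$, this changes $T_{nn}$ by $O(t^2)$. The new value is
$V_{nn}-\Sigma(z)$, and the Schur formula gives
\begin{equation}\label{self}
\ip{e_n}{(H-z)^{-1}e_n}^{-1}=d_n-z-t_nS(z)+o(t).
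\end{equation}
Take $z=d_n+tw$, where $w$ is fixed and $\im w=\theta$. Then $S(z)=S(d_n)+o(1)$,
and \eqref{self} holds for all $n$ at once with probability $1-O(N^{-2})$. The
function $z\mapsto(d_n-t_nS(d_n)-z)^{-1}$ is the Stieltjes transform of a Cauchy
law, and the parameters $t_nS(d_n)/t$ lie in a compact set. The continuity
theorem for Stieltjes transforms now gives the golden rule.

\begin{proposition}\label{P5}
Let $\rho$ be Lipschitz and let $V$ satisfy \eqref{MF}. Let $\mathcal L_n$ be the
Cauchy law with centre $d_n-t_n\operatorname{Re}S(d_n)$ and half-width
$\pi\rho(d_n)t_n$ (a point mass if the half-width is zero). Rescale $\mu_n$ and
$\mathcal L_n$ by $x\mapsto(x-d_n)/t$. Then the maximum over $n$ of the L\'evy
distance between the rescaled laws tends to zero in probability, uniformly in
$V$.
\end{proposition}

\section{Universality in the Rosenzweig--Porter model}

We now combine the two parts. Let $H_0$ be as in Section~\ref{S3}, and assume
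that
\begin{equation}\label{RPass}
V\text{ is $\epsilon$-smooth with }\epsilon^2\asymp N^{-\gamma},
\qquad\E\Tr V^2=O(N^{2-\gamma}).
\end{equation}
By the Hoffman--Wielandt inequality, $\lambda_k$ converges in law to $\rho$. In
particular it is tight. In place of \eqref{thin} we use, for any $R>0$,
\begin{equation}\label{thin2}
\Prob(m_J<m)\le\Prob(|\lambda_k|>R)+m(2R/\eta+2)/N .
\end{equation}

\paragraph{The fractal dimensions.}
For $q\ge1$, the first bound in \eqref{UI} with $\eta=L/N$, together with
\eqref{thin2}, gives
\begin{equation}\label{upper}
I_q(\psi_k)=O_P(g^{1-q}).
\end{equation}
By \eqref{count} and \eqref{tail}, half of the mass of $\psi_k$ lies on $O_P(g)$
sites. H\"older's inequality then gives the matching lower bound. For $1/2<q<1$
the upper bound follows from \eqref{count} and \eqref{tail} with $L=1$, and the
lower bound follows from $I_q\ge I_2^{\,q-1}$.

\paragraph{The envelope.}
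Assume in addition that $\rho$ is Lipschitz with a finite first moment, and that
\eqref{MF} holds with probability tending to one. By \eqref{row} and \eqref{MF}
we may assume that $t_n\asymp t$ for all $n$. Define
\begin{equation}\label{sigma}
\sigma_n(E)^2=\frac{t_n/N}{|d_n-E-t_nS(E)|^2}.
\end{equation}
With probability close to one, $\lambda_k$ lies in the compact set
$\{\rho\ge\rho_0\}$ if $\rho_0$ is small. We therefore fix $\rho_0>0$ and
consider only $E$ in this set. There
\begin{equation}\label{decay}
g\sigma_n(E)^2\asymp\big(1+(d_n-E)^2/t^2\big)^{-1}.
\end{equation}
Let $q>1/2$. Given $V$, the terms $(g\sigma_n(E)^2)^q$ are independent and
bounded, and their sum has mean of order $g$. By Bernstein's inequality, a fixed
relative deviation of the sum has probability exponentially small in $g$. We take
a union bound over a grid of polynomially small mesh, and evaluate the mean by
$\int(1+x^2)^{-q}dx=\sqrt\pi\,\Gamma(q-\frac12)/\Gamma(q)$. Uniformly in $E$,
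\begin{equation}\label{sum}
\sum_n\sigma_n(E)^{2q}=(1+o_P(1))\,\frac{\Gamma(q-\frac12)}{\sqrt\pi\,\Gamma(q)}\;
\frac1N\sum_n\big(\pi^2\rho(E)^2Nt_n\big)^{1-q}.
\end{equation}
In particular $\sum_n\sigma_n(E)^2=1+o_P(1)$.

Put $E=\lambda_k$ and $\sigma_n=\sigma_n(\lambda_k)$, and take windows of width
$\eta=\vartheta t$ with a small fixed $\vartheta$. For fixed $L$ and
$n\in\cN_L(E)$, the density of $\mathcal L_n$ on $J$ equals
$N\rho(E)\sigma_n^2(1+O(\vartheta)+o(1))$. By Proposition~\ref{P5} and
\eqref{decay}, uniformly in these $n$,
\[
\ip{e_n}{P_Je_n}=\vartheta g\rho(E)\,\sigma_n^2\,\big(1+O(\vartheta)+o_P(1)\big).
\]
Thus the vectors $(\bar\sigma_n^2)$ and $(\sigma_n^2)$ are proportional on
$\cN_L(E)$, up to the last factor. Both have total mass $1+o_P(1)$. Both have
mass $O_P(1/L)$ outside $\cN_L(E)$. For $\sigma_n^2$ this follows from
\eqref{count} and \eqref{decay}. For $\bar\sigma_n^2$ it follows from
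\eqref{tail}, because $k$ is uniform within its window and the eigenvalues in
$J$ differ by less than $t$. Since $L$ is arbitrary,
\begin{equation}\label{env}
\sum_n|\bar\sigma_n^2-\sigma_n^2|\le C\vartheta+o_P(1).
\end{equation}

\paragraph{The fluctuations and the moments.}
Apply Theorem~\ref{T1}(a) conditionally on $H_0$, with
$r=\lceil\sqrt\vartheta N\rceil$. Since $\E\Tr|H|=O(N)$, it gives
$\E\|\psi_k-\tilde\psi_k\|^2\le C\sqrt\vartheta$. Also $\E m_J^{-1/2}\to0$, by
\eqref{thin2}. Let $F(x,w)$ be bounded and Lipschitz, and let it vanish for large
$|x|$. We use \eqref{PT} with $F_n(w)=g^{-1}F((d_n-\lambda_k)/t,gw)$, and replace
$\bar\sigma_n$ by $\sigma_n$ using \eqref{env}. Letting $N\to\infty$ and then
$\vartheta\to0$, we obtain
\begin{equation}\label{law}
\frac1g\sum_nF\Big(\frac{d_n-\lambda_k}t,\,g|\psi_k(n)|^2\Big)
=\frac1g\sum_n\E_ZF\Big(\frac{d_n-\lambda_k}t,\,g\sigma_n(\lambda_k)^2|Z|^2\Big)
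+o_P(1).
\end{equation}

Only $O(g)$ terms in these sums are non-zero. By uniform approximation,
\eqref{law} therefore extends to $F(x,w)=\chi(x/L)\min\{w,K\}^q$, where $\chi$ is
a continuous cutoff equal to one on $[-2,2]$. We remove the two cutoffs from the
left-hand side. Removing $\chi$ costs $O_P(K^qL^{1-2q'})$ with $q'=\min\{q,1\}$,
by \eqref{tail}. Removing the truncation at $K$ then costs at most
$K^{-1}g^qI_{q+1}(\psi_k)=O_P(1/K)$, by \eqref{upper}. The same bounds hold for
the right-hand side, by \eqref{count} and \eqref{decay}. Letting $N$, $L$ and $K$
tend to infinity in this order gives
$I_q(\psi_k)=c_q\sum_n\sigma_n^{2q}+o_P(g^{1-q})$. With \eqref{sum} this proves
our last result.

\begin{theorem}\label{T6}
Let $1<\gamma<2$. Let the $d_n$ be independent with a fixed bounded density
$\rho$, and let $V$ be independent of them and satisfy \eqref{RPass}. Fix
$q>1/2$.

{\rm(a)} The variable $N^{(2-\gamma)(q-1)}I_q(\psi_k)$ and its inverse are
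bounded in probability.

{\rm(b)} Suppose also that $\rho$ is Lipschitz with a finite first moment, and
that \eqref{MF} holds with probability tending to one. Then the
Breit--Wigner--Porter--Thomas law \eqref{law} holds with the envelope
\eqref{sigma}, and
\begin{equation}\label{final}
I_q(\psi_k)=(1+o_P(1))\;c_q\,\frac{\Gamma(q-\frac12)}{\sqrt\pi\,\Gamma(q)}\;
\frac1N\sum_n\big(\pi^2\rho(\lambda_k)^2N(V^2)_{nn}\big)^{1-q}.
\end{equation}
\end{theorem}

Let us compare this with the Gaussian case. For the GUE,
$N(V^2)_{nn}\approx N^{2-\gamma}$ and $c_q=q!$. For standard Gaussian $d_n$ we
have $\pi^2\rho(0)^2=\pi/2$. The right-hand side of \eqref{final} at zero energy
is then $q(2q-3)!!\,\pi^{1-q}N^{(\gamma-2)(q-1)}$, which is \eqref{TO2}.

The assumptions of part (b) hold for centred independent entries which are smooth
and sub-Gaussian on the scale $N^{-\gamma/2}$, with any variance profile of that
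order. They hold for $V=\sqrt t\,X$, where $X$ has density proportional to
$e^{-N\Tr u(X)}$ and $u$ is even with $u''$ between two positive constants. They
also hold when $V/\sqrt t$ is a symmetric Hadamard matrix, normalised to be
orthogonal, plus any fixed non-zero multiple of a GUE matrix with variance $1/N$.
In all these cases the only trace of $V$ in \eqref{final}, apart from its
symmetry class, is the distribution of its row norms.

This model also shows that the scales in Theorem~\ref{T1} have the right order.
Take a compactly supported $\rho$ and a GUE perturbation, so that $E_T\asymp t$.
If $\eta\gg t$, then $m_J\gg g$ in probability, by \eqref{thin2}. Since
$\bar\sigma_n^2\le1/m_J$, a Haar vector in the window has vanishing mass on the
$O(g)$ sites which carry $\psi_k$. No coupling can then make the two vectors
close. If instead $\epsilon\ll1/N$, then \eqref{boole} with
$N\epsilon^2\ll u\ll1/N$ shows that a typical eigenvector is concentrated on one
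site.

\section{Conclusions}

We considered $H_0+V$ under a one-sided bound on the Hessian of the log-density
of $V$. For a deterministic $H_0$, this bound makes the eigenbasis Haar
distributed, in mean square, inside windows much narrower than
$E_T=\epsilon^2/\delta$. When $\epsilon\gg\delta$ it gives Porter--Thomas
statistics for a typical eigenvector. For independent random levels with a
bounded density, it gives $D_q=2-\gamma$, $q>1/2$, in the scaling \eqref{RPass}.
Under the further assumptions of Theorem~\ref{T6}(b), the envelope and the
prefactors are those of the Gaussian model, with the line width of each site set
by the norm of its row of $V$.

Our results do not describe an eigenvector with a prescribed index, and in
particular they say nothing about the extreme eigenvalues. They require a
density, so they do not cover discrete matrix elements. They also do not give the
law of the eigenvectors at the transition point $\gamma=2$.

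\end{document}
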